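# Tails Are the Only Obstruction: Lipschitz Generation of Convex Targets from Student-t and Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz generator cannot produce tails heavier than those of its prior. We prove the converse for convex targets on $\mathbb R^d$, $d\ge3$, a class containing all log-concave densities and many heavy-tailed ones. Such a target is a Lipschitz image of the $d$-dimensional Student-$t$ prior with $\nu$ degrees of freedom if and only if its tail is $O(s^{-\nu})$. A log-concave target is a Lipschitz image of the Gaussian if and only if it is sub-Gaussian. In both cases the tails determine the optimal Lipschitz constant up to a polynomial factor. No strong convexity, smoothness, symmetry or bounded support is assumed. The main tool is a flow matching field on directions whose Lipschitz constant is at most $C/(t(1-t))$ in every dimension. It also shows that every convex body, in a suitable affine position, is the image of a ball under a map with constant Jacobian and polynomial bi-Lipschitz distortion.

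## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) builds a generator $\Phi:\mathbb R^d\to\mathbb R^d$ that sends a prior sample $Z_0\sim\pi_0$ to a target sample $Z_1\sim\pi_1$. The Lipschitz constant of $\Phi$ measures how much it amplifies input errors. If this constant is $L$, then $|Z_1-\Phi(0)|\le L|Z_0|$, so the prior must be at least as heavy-tailed as the target (Jaini et al., 2020).

Guan, Balasubramanian and Ma (2025) meet this issue on convex domains, where mirror maps create heavy tails. They propose the Student-$t$ prior
$$t_{d,\nu}(z)\propto(1+|z|^2/\nu)^{-(d+\nu)/2}.$$
For bounded target densities of order $O(|y|^{-2d-\nu-2})$, they show that the velocity is $L_1$-Lipschitz up to a time $T<1$. Their bound $L_1$ diverges as $T\to1$, and their error estimate contains the factor $e^{6L_1}$. This leaves a basic question about their design principle. *If the prior is as heavy-tailed as the target, does a well-conditioned generator exist at all?*

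**Lipschitz Transport.** Some geometric hypothesis is needed, since a Lipschitz image of $t_{d,\nu}$ has connected support. Convexity is the natural one, but the known theorems require more. For Gaussian priors they cover strongly log-concave targets (Caffarelli, 2000; Kim and Milman, 2012), perturbations of these (Fathi et al., 2024; Stéphanovitch, 2026), and log-concave targets with bounded support (Mikulincer and Shenfeld, 2023; Gwóźdź, 2026). Results for polynomial densities assume quantitative Hessian bounds (Carlier et al., 2024; Ammari and Figalli, 2026). These hypotheses fail for examples as simple as $e^{-\|y\|_\infty^2}$ or a Pareto law on an orthant.

### 1.1 Challenges and Solutions

**Methodological Challenges.** Stretching rays maps a ball onto a convex body, as in the gauge map of Li et al. (2025), but it can distort density by a factor exponential in $d$. We correct this by transporting the directions first. For a general target, the level sets also change shape and drift to infinity, so no fixed system of rays fits them all. We therefore generate one level set at a time, about its own center, and use a divergence-free flow to assemble the layers exactly.

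**Theoretical Challenges.** Grönwall's inequality gives a polynomial bound if the time integral of the velocity's Lipschitz constant is logarithmic. We achieve this by conditioning the flow matching velocity on the direction of the interpolant only. The resulting posterior satisfies a Brascamp–Lieb inequality uniformly over all directions.

**Contributions.** Theorem 5 determines the optimal Lipschitz constant from the tails, up to a polynomial factor, and Corollary 6 gives the characterizations stated in the abstract. Theorem 7 gives a constant-Jacobian parametrization of every convex body. It also gives a substitute for the mirror map that sends the uniform law exactly to the prior.

Throughout, $d\ge3$ and $\nu\in[1,\infty]$, with $t_{d,\infty}$ the standard Gaussian. The letters $C,c$ denote absolute constants that may change from line to line. We write $B$ for the unit ball, $\mathbb S$ for the unit sphere and $|K|$ for volume. Set $H(s)=\mathbb P(|Z_0|\le s)$ and $\bar H=1-H$.

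## 2 Ingredients for Designing the Generator

### 2.1 Ingredient 1: Flow Matching on Directions

**Assumption 1 (Nearly convex gauge).** The function $N$ is positively homogeneous of degree one. For some $\varrho\ge d$, it is $\varrho$-Lipschitz and $N(y)\ge|y|/\varrho$. There is a convex, positively homogeneous $N^\circ$ with $1\le(N^\circ/N)^d\le\Gamma$.

We only use this with $\Gamma$ an absolute constant. Let $\sigma_N$ be the law on $\mathbb S$ with density proportional to $N^{-d}$. If $N$ is the gauge of a body, $\sigma_N$ is the law of the direction of a uniform point of that body. Its radial projection to the boundary is the *cone measure*.

Take independent $G\sim\mathcal N(0,I)$ and $Y$ with density proportional to $e^{-N^2/2}$, so that $Y/|Y|\sim\sigma_N$. Let $X_t=(1-t)G+tY$. Condition on $X_t/|X_t|=x$ and put $r=|X_t|$, $y=Y/r$ and $w=G/r$. Then $ty+(1-t)w=x$, and the joint density is proportional to
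$$r^{2d-1}e^{-r^2Q/2},\qquad Q=N(y)^2+|w|^2. \tag{1}$$
So $(y,w)$ has density proportional to $Q^{-d}$ on this affine space, and $r^2Q\sim\chi^2_{2d}$ is independent of $(y,w)$. Define
$$u(x,t)=\mathbb E[y-w].$$
The same formula extends $u$ homogeneously, with degree one, to all $x$. Let $\mathsf T$ be its time-one flow map, and let $\Theta=\mathsf T/|\mathsf T|$ on $\mathbb S$.

**Proposition 1.** *Under Assumption 1 the following hold.*

1. *(Regularity) For $t\in[0,1]$,*
$$\|\nabla_xu\|\le L(t):=\min\Big\{\varrho^C,\frac{C}{t(1-t)}\Big\},\qquad|\partial_tu|\le\varrho^C|x|.$$
2. *(Transport) $\Theta$ sends the uniform law to $\sigma_N$. The maps $\mathsf T$, $\Theta$ and their inverses are $\varrho^C$-Lipschitz.*
3. *(Parameters) If $\log N(y)$ is $\varrho$-Lipschitz in a real parameter for each $y\ne0$, then $\Theta$ is $\varrho^C$-Lipschitz in that parameter.*
4. *(Discretization) Run $n$ Euler steps on $[0,1]$ from $\hat x_0\in\mathbb S$ with a field $\hat u$. If $\mathbb E|\hat u-u|^2\le\varepsilon^2$ at each iterate, then $\|\hat x_n-\mathsf T(\hat x_0)\|_{L^2}\le\varrho^C(n^{-1}+\varepsilon)$.*

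### 2.2 Ingredient 2: The Level Sets

**Assumption 2 (Convex target).** The target has a density $f$ such that $f^{-1/\beta}$ is convex, with values in $(0,\infty]$, for some $\beta\ge d+1$. We allow $\beta=\infty$, which means that $f$ is log-concave.

These are convex measures in the sense of Borell (1975). Such a density is bounded, and we can write
$$f=f_*F,\qquad F=\mathsf e(\phi),\qquad\mathsf e(\ell)=(1+\ell/\beta)^{-\beta},$$
where $f_*=\sup f$ and $\phi$ is convex and coercive with infimum zero. For $\beta=\infty$, $\mathsf e(\ell)=e^{-\ell}$.

Call the target *regular* if $\phi$ is finite, smooth and strictly convex. We construct the generator for regular targets and then pass to a limit. Translate so that $\phi(0)=0$. Put $K_\ell=\{\phi\le\ell\}$ and $D_\ell=\operatorname{diam}K_\ell$. Convexity gives
$$K_\ell\subset K_{\ell'}\subset(\ell'/\ell)K_\ell\qquad(\ell\le\ell'). \tag{2}$$

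**Lemma 2.** *There is a smooth curve $c_\ell\in K_{\ell/2}$, $\ell\ge1$, constant on $[1,3]$, with the following properties. Let $N_\ell$ be the gauge of $K_\ell-c_\ell$, and let $\|\xi\|_\ell=\max\{N_\ell(\xi),N_\ell(-\xi)\}$.*

1. *For every affine $a\le\phi$, the slack $S_a(\ell)=\ell-a(c_\ell)$ satisfies $\ell|S_a'|\le2S_a$ and $|\nabla a\cdot\xi|\le S_a\|\xi\|_\ell$.*
2. *Both $\log N_\ell(\xi)$ and $\log\|\xi\|_\ell$ are $2$-Lipschitz in $\log\ell$, and $\|c_\ell'\|_\ell\le2/\ell$.*
3. *$\|y-y'\|_\ell\le Cd$ for all $y,y'\in K_\ell$.*
4. *There are locally Lipschitz matrices $A_\ell$ with $d^{-C}|\xi|\le N_\ell(A_\ell\xi)\le|\xi|$ and $\|A_\ell^{-1}A_\ell'\|\le Cd/\ell$.*

## 3 The Generator

**The filling flow.** Identify a level $\ell$ with the height $h=\mathsf e(\ell)$, and write $h_j=\mathsf e(j)$ for $j=1,2,3$. Below the graph of $F$, consider
$$\dot y=c_\ell-y,\qquad\dot h=-d\,(F(y)-h). \tag{3}$$
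This field is divergence-free for any choice of centers. Start it at $(y_0,\ell_0)$ with $\ell_0\ge\max\{\phi(y_0),2\}$, and let $\Xi(y_0,\ell_0)$ be the limit of $y$ as $h\to0$.

Transport by conservation of flux goes back to Moser (1965) and underlies Poisson flow models (Xu et al., 2022). Here mass enters through $\partial K_\ell$ according to the cone measure. The total mass assigned to levels below $\ell$ is
$$P(\ell)=f_*\int(F-\mathsf e(\ell))_+\,\mathrm dy.$$

**The core.** Level sets near the mode can be arbitrarily eccentric, so we spread the mass $P(1)$ over the levels in $[1,2]$. Put $o=c_1$ and
$$M_h(\omega)=\int_0^\infty\rho^{d-1}(F(o+\rho\omega)-h)_+\,\mathrm d\rho\qquad(\omega\ne0).$$
Relate $p\in[0,1]$ to $\ell\in[1,2]$ by $\mathsf e(\ell)=h_1-p(h_1-h_2)$. Define $\tilde M_p$ and $\tilde N_\ell$ by
$$\tilde M_p=M_{\mathsf e(\ell)}-(1-p)^2M_{h_1},\qquad\partial_p\tilde M_p=\frac{h_1-h_2}{d}\,\tilde N_\ell^{-d}. \tag{4}$$
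Then $\tilde N_2=N_2$. For $\ell\ge2$, set $\tilde N_\ell=N_\ell$.

**Algorithm 1 (The generator $\Phi$).** The input is $z=s\theta$ with $\theta\in\mathbb S$.

1. If $H(s)\ge P(2)$, choose $\ell$ with $P(\ell)=H(s)$. Otherwise choose $p$, and the corresponding $\ell$, with $P(\ell)-(1-p)^2P(1)=H(s)$.
2. Let $\Theta_\ell$ be the direction map of $\tilde N_\ell\circ A_\ell$, and set $\omega=A_\ell\Theta_\ell(\theta)$.
3. If $\ell\ge2$, return $\Xi(c_\ell+\omega/N_\ell(\omega),\ell)$.
4. Otherwise return $\Xi(o+r\omega,3)$, where $o+r\omega\in K_3$ solves
$$\int_0^r\rho^{d-1}(F(o+\rho\omega)-h_3)\,\mathrm d\rho=\tilde M_p(\omega). \tag{5}$$

**Proposition 3.** *For a regular target, Algorithm 1 is well defined, steps 3 and 4 agree at $\ell=2$, and $\Phi(Z_0)\sim\pi_1$.*

## 4 Theoretical Results

### 4.1 Guarantees for Convex Targets

We write $\delta$ for the derivative along a curve of inputs.

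**Proposition 4.** *Along any Lipschitz curve in $\{\ell_0\ge\max(\phi(y_0),2)\}$, the map $\Xi$ is locally Lipschitz and*
$$|\delta\Xi|\le d^CD_{\ell_0}\big(\|\delta y_0\|_{\ell_0}+|\delta\log\ell_0|\big).$$

The bound does not involve the size of any derivative of $\phi$. This is what permits hard constraints in the limit.

Define the *tail ratio*
$$\Lambda=\inf\big\{\lambda>0:\ \exists y_*\ \ \forall s\ge0,\ \ \mathbb P(|Z_1-y_*|>\lambda(1+s))\le\bar H(s)\big\}.$$
Let $L^*$ be the infimum of the Lipschitz constants of maps $\mathbb R^d\to\mathbb R^d$ sending $t_{d,\nu}$ to $\pi_1$.

**Theorem 5 (Tails determine the Lipschitz constant).** *Under Assumption 2,*
$$\Lambda\ \le\ L^*\ \le\ d^C\,(1+\nu/\beta)\,\Lambda,$$
*where $\nu/\beta$ is read as $0$ when $\beta=\infty$.*

**Corollary 6.**

1. *Let $\nu<\infty$. A target satisfying Assumption 2 is a Lipschitz image of $t_{d,\nu}$ if and only if $\mathbb P(|Z_1|>s)=O(s^{-\nu})$. This always holds when $\beta\ge d+\nu$.*
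2. *A log-concave target is a Lipschitz image of the standard Gaussian if and only if $\mathbb Ee^{\eta|Z_1|^2}<\infty$ for some $\eta>0$.*
3. *Every log-concave target satisfies $L^*\le d^C\sqrt\nu\,\|\operatorname{Cov}(Z_1)\|^{1/2}$.*

The proofs are in Appendix C. Some power of $d$ is necessary in Theorem 5. For the Gaussian prior and the uniform law on $[-1,1]\times[-1/d,1/d]^{d-1}$, one has $\Lambda\le4/\sqrt d$ for large $d$. The Gaussian Poincaré inequality gives $L^*\ge1/\sqrt3$.

The closest earlier results show that, under convexity, tail bounds imply isoperimetric and functional inequalities (Bobkov, 1999, 2007; Milman, 2010). OpenAI (2026) obtains a dimension-free log-Sobolev inequality for sub-Gaussian log-concave laws. A Lipschitz generator transfers all such inequalities from the prior at once, and Theorem 5 supplies one at a polynomial cost. To our knowledge, the equivalences in Corollary 6 are new even without control of the constants. The transport theorems cited in Section 1 have better constants where they apply.

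For convex targets, density decay $|y|^{-d-\nu}$ therefore suffices for a Lipschitz generator, and this exponent cannot be lowered. Our generator differs from the straight-line flow analyzed by Guan et al. (2025) and Zhou et al. (2026), who do not assume convexity. We make no claim about the Lipschitz constant of that flow.

### 4.2 Guarantee for Convex Domains

**Theorem 7.** *Let $\mathcal K$ be a convex body with $B\subset\mathcal K\subset\varrho B$ and $\varrho\ge d$.*

1. *There is a positively homogeneous homeomorphism $\mathsf F$ of $\mathbb R^d$ with $\mathsf F(B)=\mathcal K$ and constant Jacobian, such that $\mathsf F$ and $\mathsf F^{-1}$ are $\varrho^C$-Lipschitz.*
2. *For each $\nu$, there is a homeomorphism $\mathcal M:\operatorname{int}\mathcal K\to\mathbb R^d$ with $\varrho^C$-Lipschitz inverse that sends the uniform law to $t_{d,\nu}$.*

By John's theorem, $\varrho=d$ is available after an affine map. Hence any two convex bodies with their uniform laws are, up to affine maps, related by a measure-preserving bijection of distortion $d^C$. Constant-Jacobian maps are classical (Dacorogna and Moser, 1990; Fonseca and Parry, 1992). The new point is the polynomial dependence on dimension.

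Under $\mathcal M$, a target with density $g$ relative to the uniform law acquires the dual density $(g\circ\mathcal M^{-1})\,t_{d,\nu}$. For bounded $g$, its dual tails are thus no heavier than the prior's. Dual Wasserstein errors transfer to $\mathcal K$ with a factor $\varrho^C$. These are the uses Guan et al. make of a mirror map, although $\mathcal M$ need not be a gradient.

## 5 Conclusion

For convex targets, matching the tails of the prior is necessary and sufficient for Lipschitz generation, and the remaining geometry costs a polynomial factor. We have not optimized the exponent, and the proof gives a large one. The construction uses the target density, so learning it from samples is a separate problem. The map in Theorem 7 depends only on the constraint set.

## Appendix A: Proofs for Section 2

### A.1 Proof of Proposition 1

Fix $|x|=1$ and write $\sigma=1-t$.

**Step 1: polynomial bounds.** Since $ty+\sigma w=x$, we have $\max\{|y|,|w|\}\ge1$. For $t\le1/2$, use $y$ as the integration variable. Then $|w|\le2+|y|$, so
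$$\varrho^{-2}\max\{1,|y|^2\}\le Q\le C\varrho^2(1+|y|^2).$$
Bounding the normalizing integral below by its part over $B$ gives $\mathbb P(|y|>R)\le(C\varrho^4/R)^d$. Hence $\mathbb E(|y|+|w|)\le\varrho^C$.

At fixed $y$, we have $\nabla_xw=I/\sigma$ and $\partial_tw=(w-y)/\sigma$. The derivatives of $\log Q^{-d}$ in $x$, in $t$ and in the parameter of item 3 are therefore bounded pointwise by $\varrho^C$. Differentiating under the expectation bounds $u$ and these derivatives of $u$ by $\varrho^C$.

For $t\ge1/2$, integrate over $w$ instead. The same argument applies because $N$ is $\varrho$-Lipschitz.

**Step 2: the dimension-free bound.** We have $u=(x-\mathbb Ew)/t$. Differentiating at fixed $y$ gives
$$\nabla_xu=-\frac I\sigma+\frac1{t\sigma}\operatorname{Cov}\Big(w,\frac{2d\,w}Q\Big). \tag{6}$$

Suppose first that $N$ is convex. By (1), $w=G/r$ and $2d\,w/Q=\mathbb E[rG\mid w]$. Given $x$, the pair $(G,r)$ has potential
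$$\tfrac12N\big((rx-\sigma g)/t\big)^2+\tfrac12|g|^2-(d-1)\log r,$$
whose Hessian dominates $\operatorname{diag}(I,(d-1)/r^2)$.

The Brascamp–Lieb (1976) inequality bounds $\operatorname{Var}\psi$ by $\mathbb E\langle J^{-1}\nabla\psi,\nabla\psi\rangle$ whenever the Hessian of the potential dominates $J\succ0$. Nonsmooth convex terms are allowed by approximation. For a unit vector $\xi$, it gives
$$\operatorname{Var}(r^{\pm1}\xi\cdot G)\le\mathbb E\Big[r^{\pm2}\Big(1+\frac{|G|^2}{d-1}\Big)\Big]\le\Big(1+\frac{2d\pm2}{d-1}\Big)\mathbb Er^{\pm2}.$$
Here we used that $|G|^2\le r^2Q$, and that $r^2Q\sim\chi^2_{2d}$ is independent of $Q$.

By Prékopa's theorem, $r$ has density $r^{d-1}\psi(r)$ with $\psi$ log-concave. Borell (1973) shows that $q\mapsto\int_0^\infty r^{q-1}\psi\big/\int_0^\infty r^{q-1}e^{-r}$ is then log-concave for $q>0$. Thus
$$\mathbb Er^2\,\mathbb Er^{-2}\le\frac{d(d+1)}{(d-1)(d-2)}\le6.$$
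By Cauchy–Schwarz, the covariance in (6) has operator norm at most $C$.

For general $N$, let $Q^\circ$ and $\mathbb E^\circ$ correspond to $N^\circ$. The density ratio between the two laws of $w$ is at most $\Gamma^2$, so variances grow by at most this factor. Moreover,
$$|2d\,w/Q-2d\,w/Q^\circ|^2\le C/Q^\circ,\qquad\mathbb E^\circ[1/Q^\circ]=\mathbb E^\circ r^2/(2d).$$
The two variances are therefore still at most $C\,\mathbb E^\circ r^{-2}$ and $C\,\mathbb E^\circ r^2$. This proves item 1.

**Step 3: the flow.** Let $\theta_t=X_t/|X_t|$. For smooth $\psi$ homogeneous of degree zero,
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\psi(\theta_t)=\mathbb E\Big[\nabla\psi(\theta_t)\cdot\frac{Y-G}{|X_t|}\Big]=\mathbb E[\nabla\psi(\theta_t)\cdot u(\theta_t,t)].$$
So the law of $\theta_t$ solves the continuity equation on $\mathbb S$ for the tangential part of $u$. This field is Lipschitz, so uniqueness gives the transport claim.

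Since $\int_0^1L\le C\log\varrho$, Grönwall's inequality makes $\mathsf T^{\pm1}$ both $\varrho^C$-Lipschitz. In particular, $\varrho^{-C}\le|\mathsf T|\le\varrho^C$ on $\mathbb S$, which gives item 2. The parameter derivative obeys the same linearized equation with a forcing term of size $\varrho^C$, which gives item 3.

Each Euler step has local error at most $\varrho^Cn^{-2}+\varepsilon/n$ in $L^2$. Also $n^{-1}\sum_{k=1}^{n-1}L(k/n)\le\int_0^1L$. The discrete Grönwall inequality gives item 4. ∎

### A.2 Proof of Lemma 2

Choose a smooth $\bar\ell(\ell)\in[\ell,4\ell]$, constant on $[1,3]$, with $0\le\mathrm d\log\bar\ell/\mathrm d\log\ell\le1$. Let $b_k$ be the barycenter of $K_{2^k}$, and put
$$c_\ell=\sum_{k\ge0}w_kb_k,\qquad w_k=\frac1{64}\Big(\frac{\bar\ell}{2^k}+\frac{2^k}{\bar\ell}\Big)^{-2}.$$
Then $\ell|w_k'|\le2w_k$, $2\sum w_k\le1$ and $2\sum w_k2^k\le\ell/2$. Since $\phi(0)=0$, convexity gives $c_\ell\pm\frac\ell2c_\ell'\in K_{\ell/2}$.

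For affine $a\le\phi$, it follows that $\ell|\nabla a\cdot c_\ell'|\le\ell-2a(c_\ell)$. Hence $\ell|S_a'|\le2S_a$. Items 1 and 2 now follow from $N_\ell(\xi)=\sup_a\nabla a\cdot\xi/S_a$.

A convex body $K$ with barycenter $b$ contains $b+(K-K)/(d+1)$. Apply this to the term with $2^k\in[\bar\ell,2\bar\ell)$, whose weight is at least $c$. We obtain $c_\ell+(K_\ell-K_\ell)/(Cd)\subset K_\ell$, which is item 3.

Let $\Sigma_\ell$ be the covariance of the uniform law on the unit ball of $\|\cdot\|_\ell$. Item 2 gives $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\|\le Cd/\ell$. Solve $A'=\frac12\Sigma'\Sigma^{-1}A$ with $A_1=\Sigma_1^{1/2}$. Then $AA^\top=\Sigma$ and $A^{-1}A'=\frac12A^{-1}\Sigma'A^{-\top}$. A centered convex body with identity covariance lies between $B$ and $(d+1)B$ (Kannan et al., 1995). This proves item 4. ∎

## Appendix B: Proofs for Section 3

We prove Proposition 3 and record estimates for later use.

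**Step 1: trajectories.** Along (3), write $h_0=\mathsf e(\ell_0)$ and
$$E=F-h,\qquad\chi=\frac Fh,\qquad\zeta=\frac{\ell-\phi}{1+\phi/\beta},\qquad q=\frac\ell{1+\ell/\beta}=-\frac{\mathrm d\log h}{\mathrm d\log\ell}.$$
The function $q$ increases with $\ell$. Since $\beta\ge4$, we have $q\ge4/5$ and
$$\zeta=\beta(\chi^{1/\beta}-1)\le2(\sqrt\chi-1)\le\chi-1,\qquad\ell/\ell_0\le5(h_0/h)^{1/4}. \tag{7}$$

Convexity and $\phi(c_\ell)\le\ell/2$ give
$$\frac{\dot F}F\ge\frac{\phi-\ell/2}{1+\phi/\beta}\ge\frac q2-\zeta,\qquad\dot\chi\ge\chi\Big(\frac q2+(d-1)(\chi-1)\Big). \tag{8}$$
Trajectories thus enter $\{\chi>1\}$ and remain there. They reach $h=0$ at a finite time $\tau_*$. Using $\chi$ as the integration variable, together with $-\dot h/h\le d\chi$, we get
$$e^{d\tau_*}\le d^C,\qquad\int_0^{\tau_*}\!\sqrt\chi\,\mathrm d\tau\le C,\qquad\chi-1\ge\frac{q(\ell_0)}{2d}\log\frac{h_0}h. \tag{9}$$

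Next, (7) and (8) imply
$$\frac{\mathrm d}{\mathrm d\tau}\sqrt F\ge-\sqrt h\,(\chi-1)=\frac2d\,\frac{\mathrm d}{\mathrm d\tau}\sqrt h.$$
Since $d\ge3$ and $h\le F$, this yields
$$F(\tau)\ge F(\tau')/9\qquad(\tau\ge\tau'). \tag{10}$$
In particular, $F\ge h_0/9$. By (2) and (7), $|\mathrm dy/\mathrm dh|=O(h^{-1/4})$ as $h\to0$. So $\Xi$ exists.

Let $S$ be the slack of the tangent plane of $\phi$ at $y$:
$$S=\ell-\phi(y)+\nabla\phi(y)\cdot(y-c_\ell).$$
Lemma 2(1) gives the only gradient estimate we need:
$$|\nabla F\cdot\xi|\le F^{1+1/\beta}S\,\|\xi\|_\ell=(\dot F+F\zeta)\|\xi\|_\ell. \tag{11}$$

**Step 2: the gauges.** At $\ell=3$, (11) gives $|\nabla F\cdot\xi|\le(3-\rho\,\partial_\rho F)\|\xi\|_3$ at points $o+\rho\omega\in K_3$. Integrating by parts,
$$\int_0^r\rho^d\,|\nabla F(o+\rho\omega)\cdot\xi|\,\mathrm d\rho\le2r^{d+1}\|\xi\|_3\qquad(o+r\omega\in K_3). \tag{12}$$

For $\ell\in[1,2]$, definition (4) gives
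$$(N_\ell/\tilde N_\ell)^d=1+\frac{2d(1-p)}{h_1-h_2}\,M_{h_1}N_\ell^d.$$
This ratio lies in $[1,C]$, because $d\,M_{h_1}\le N_1^{-d}\le N_\ell^{-d}$ and $h_1-h_2\ge c$. By (12) and Lemma 2, it is $d^C$-Lipschitz in $p$ and in $\omega$ on the unit sphere of $\|\cdot\|_3$.

Consequently, for all $\ell\ge1$, the gauge $\tilde N_\ell\circ A_\ell$ satisfies Assumption 1 with $\varrho=d^C$ and $\Gamma=C$. Its logarithm is $d^C$-Lipschitz in $\log\ell$. Proposition 1 shows that $\omega=A_\ell\Theta_\ell(\theta)$ satisfies
$$d^{-C}\le\|\omega\|_\ell\le d^C,\qquad\|\delta\omega\|_\ell\le d^C(|\delta\theta|+|\delta\log\ell|). \tag{13}$$
For uniform $\theta$, the direction of $\omega$ has law $\sigma_{\tilde N_\ell}$, since linear maps preserve uniform laws on star bodies.

**Step 3: the law.** The downward flux of (3) through the slice at height $h$ is $d\,(F-h)_+\mathrm dy$. The inward flux through the graph of $F$, per unit height, is $d|K_\ell|$ times the cone measure about $c_\ell$. By (8), every backward trajectory from a height below $h_3$ meets the graph or the slice $h_3$.

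Liouville's theorem, followed by $h\to0$, shows that $\Xi$ sends the sum of the following two measures to $\pi_1$:

- the measure $f_*(F-h_3)_+\mathrm dy$ at level $3$;
- the cone measures at levels $\ell\ge3$, weighted by $\mathrm dP(\ell)$.

Algorithm 1 supplies the second measure from levels $\ell\ge3$. It remains to check that the lower levels supply the first.

While $\ell\le3$, the center is $o$. Trajectories then stay on rays and conserve $\int_0^r\rho^{d-1}(F-h)\,\mathrm d\rho$. A point entering at $\ell\in[2,3]$ therefore reaches level $3$ at the radius given by (5), with $M_{\mathsf e(\ell)}$ on the right side. Since $\tilde M_1=M_{h_2}$, steps 3 and 4 agree at $\ell=2$.

On each ray, this right side increases from $0$ to $M_{h_3}$ as $\ell$ runs through $[1,3]$. Its derivative, times $f_*$, is the joint density of the level and the unit direction. By (5), the point $o+r\omega$ thus has density $f_*(F-h_3)_+$. ∎

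## Appendix C: Proofs for Section 4

### C.1 Proof of Proposition 4

Put $m_0=\|\delta y_0\|_{\ell_0}+|\delta\log\ell_0|$. We split the trajectory at $h_*=d^{-8}h_0$.

**Step 1: heights above $h_*$.** Variations at fixed time satisfy
$$\delta\dot y=-\delta y+\frac{\mathrm dc}{\mathrm dh}\,\delta h,\qquad\delta\dot h=d\,\delta h-d\,\nabla F\cdot\delta y.$$
Let $m(\tau)$ be the running maximum of $\|\delta y\|_\ell$, and let $U=e^{-d\tau}E$. Then $\dot U=e^{-d\tau}\dot F$.

By (7), $F\zeta\le2\sqrt\chi\,E$, so (8) gives $\dot U\ge-2\sqrt\chi\,U$. Thus $U(\tau')\le CU(\tau)$ for $\tau'\le\tau$, by (9). It follows that
$$\int_0^\tau e^{-d\tau'}(\dot F+F\zeta)\,\mathrm d\tau'\le U(\tau)+\int_0^\tau2\sqrt\chi\,U\,\mathrm d\tau'\le CU(\tau).$$
Solving the equation for $\delta h$ and using (11), we obtain
$$|\delta h|\le e^{d\tau}|\delta h_0|+Cd\,E\,m,\qquad|\delta h_0|\le h_0\,q(\ell_0)\,m_0. \tag{14}$$

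Lemma 2(2) gives $\|\mathrm dc/\mathrm dh\|_\ell\le2/(hq)$ and controls the change of norm. Since $d\,E/(hq)=\dot\ell/\ell$,
$$m(\tau)\le m_0+C\int m\,\mathrm d\log\ell+2m_0\int_0^\tau e^{d\tau'}\frac{h_0}h\,\mathrm d\tau'.$$
For $h\ge h_*$, (7) gives $\ell/\ell_0\le5d^2$. Hence $m\le d^Cm_0$, by (9) and Grönwall's inequality.

The variation at fixed height is
$$\Delta=\delta y+\frac{\delta h}{d\,E}(c_\ell-y).$$
At $h=h_*$, the last bound in (9) gives $d\,E\ge h_*q(\ell_0)$. Together with (14) and Lemma 2, this shows $\|\Delta\|_{\ell_0}\le d^Cm_0$ there.

**Step 2: decay of the slope.** The motion of $y$ contributes
$$-(c_\ell-y)^\top\nabla^2\phi\,(c_\ell-y)\le0$$
to $\dot S$. By Lemma 2(1), $S/\ell^2$ is therefore nonincreasing.

Let $I$ be the time interval on which $h$ falls from $h_0$ to $h_0/2$. By (11), $SF=F^{-1/\beta}(\dot F+F\zeta)$. Also $\int_I\zeta\le\int_I(\chi-1)=(\log2)/d$. Hence
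$$\frac{h_0}{2d}\min_IS\le\int_ISE\,\mathrm d\tau\le\int_ISF\,\mathrm d\tau\le C\max_IF^{1-1/\beta}.$$
Using (10), at all later times we have
$$S/F^{1-1/\beta}\le Cd\,(\ell/\ell_0)^2/h_0. \tag{15}$$

**Step 3: heights below $h_*$.** Here $E\ge F/2\ge h_0/18$, and
$$\frac{\mathrm d\Delta}{\mathrm dh}=\frac\Delta{d\,E}-\frac{\nabla F\cdot\Delta}{d\,E^2}(y-c_\ell).$$
Lemma 2(3) and (2) give $\|\Delta\|_\ell\le Cd\|\Delta\|_{\ell_0}$ and $\|y-c_\ell\|_{\ell_0}\le Cd\,\ell/\ell_0$. By (11), (15) and (7),
$$\Big\|\frac{\mathrm d\Delta}{\mathrm dh}\Big\|_{\ell_0}\le\frac{Cd^2}{h_0}\Big(\frac{h_0}h\Big)^{3/4}\|\Delta\|_{\ell_0}.$$
The coefficient has integral at most $C$ over $(0,h_*)$. Thus $\|\Delta\|_{\ell_0}\le d^Cm_0$ uniformly as $h\to0$. Since $|\Delta|\le D_{\ell_0}\|\Delta\|_{\ell_0}$, the bound passes to the limit $\Xi$. ∎

### C.2 Matching Radii to Levels

**Lemma 8.** *For $s>0$ and $b\ge1$:*

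1. *$sH'\le d\,H$ and $H(s)\le(Cs)^d$.*
2. *$sH'/\bar H\le C\min\{\nu,1+s^2\}\le C\min\{\nu,d+\log(1/\bar H)\}$.*
3. *$\bar H\big(b\sqrt{2d}\,(1+s)\big)\le b^{-1/4}\bar H(s)$.*

**Proof.** The function
$$k(s)=-\frac{\mathrm d\log(sH')}{\mathrm d\log s}=\frac{\nu(s^2-d)}{\nu+s^2}$$
is increasing and lies in $[-d,\min\{\nu,s^2\}]$. Integrating gives $sH'\le d\,H$ and
$$k(s)\le sH'/\bar H\le C\min\{\nu,1+s^2\}.$$
For $s^2\ge2d$, we have $k(s)\ge\frac14\min\{\nu,s^2\}$. This proves item 3. Integrating it over $[s/2,s]$ when $s^2\ge8d$ completes item 2. Finally, $H(s)\le t_{d,\nu}(0)|B|s^d\le(Cs)^d$ by Stirling's formula. ∎

**Lemma 9.** *Suppose a regular target satisfies*
$$\mathbb P(|Z_1-y_*|>\lambda(1+s'))\le2\bar H(s')\qquad(s'\ge0). \tag{16}$$
*Then $f_*|K_1|\ge d^{-Cd}$ and $D_3\le d^C\lambda$. If $P(\ell)=H(s)$ with $\ell\ge2$, then*
$$D_\ell\le d^C\lambda(1+s),\qquad s\,\frac{\mathrm d\log\ell}{\mathrm ds}\le d^C(1+\nu/\beta).$$
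*These bounds use (16) only for $s'\le d^C(1+s)$.*

**Proof.** Put $v=f_*h|K_\ell|$ and $\bar P=1-P=f_*\int\min\{F,h\}$. Then
$$\ell P'=qv,\qquad P'\le v,\qquad\bar P\ge h\ge e^{-\ell}.$$
By Brunn–Minkowski, $(P')^{1/d}$ is a concave function divided by a convex one. So $P'$ is unimodal. Let $\ell_m$ maximize it on $[1,\infty)$.

By (2), $\mathrm d\log v/\mathrm d\log\ell\le d-q$. For $\ell\ge\ell_*:=2d(d+1)$, we have $q-d\ge q/(2d+2)$. Hence $\ell_m\le\ell_*$, and $\bar P\le(2d+2)v$ beyond $\ell_*$. On $[\ell_m,\ell_*]$, unimodality gives $\bar P(\ell)\le\ell_*P'(\ell)+\bar P(\ell_*)\le d^CP'(\ell)$. Also $P(1)\le CP'(1)$. Altogether,
$$\bar P\le d^Cv\quad(\ell\ge\ell_m),\qquad P\le C\ell P'\quad(1\le\ell\le\ell_m). \tag{17}$$
Adding these at $\ell_m$ gives $v(\ell_m)\ge d^{-C}$. Then (2) gives $f_*|K_1|\ge d^{-Cd}$.

A slab of width $D_\ell/(2d)$ perpendicular to a diameter contains at most half the volume of $K_\ell$. Therefore
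$$\mathbb P\big(|Z_1-y_*|>D_\ell/(4d)\big)\ge v/2.$$
For $\ell\ge\ell_m$, the right side is at least $d^{-C}\bar H(s)$. Lemma 8(3) and (16) give the diameter bound in this range. The same argument with $v(\ell_m)\ge d^{-C}\bar H(0)$ gives $D_{\ell_m}\le d^C\lambda$. This covers $\ell\le\ell_m$, and also $D_3\le3D_{\ell_m}$.

Finally, $s\,\mathrm d\log\ell/\mathrm ds=sH'/(\ell P')$. For $\ell\le\ell_m$, this is at most $Cd$, by (17) and Lemma 8(1). For $\ell\ge\ell_m$, Lemma 8(2) bounds it by
$$\frac{d^C}q\,\frac{sH'}{\bar H}\le d^C\Big(\frac1\ell+\frac1\beta\Big)\min\{\nu,\ell\}\le d^C(1+\nu/\beta).\qquad∎$$

### C.3 Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** The lower bound follows by taking $y_*=\Phi(0)$. For the upper bound, first take a regular target satisfying (16).

*Outside the core.* Here
$$H(s)\ge P(2)\ge(h_1-h_2)f_*|K_1|\ge d^{-Cd},$$
so $s\ge d^{-C}$ by Lemma 8(1). Estimate (13), Lemma 2, Proposition 4 and Lemma 9 give
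$$|\delta\Phi|\le d^CD_\ell\big(|\delta\theta|+|\delta\log\ell|\big)\le d^C(1+\nu/\beta)\lambda\,|\delta z|.$$

*Inside the core.* Write $\tilde P(p)=P(\ell)-(1-p)^2P(1)=H(s)$. By Step 2 of Appendix B, $\tilde P'$ is within constant factors of $f_*|K_\ell|$, which increases with $p$. Thus $d^{-Cd}p\le\tilde P\le Cp\tilde P'$. Lemma 8(1) gives
$$p^{1/d}\le d^Cs,\qquad s\,\frac{\mathrm d\log p}{\mathrm ds}\le Cd. \tag{18}$$

Since $\tilde M_p\le M_{h_2}$, the point $o+r\omega$ lies in $K_2$, where $c\le F-h_3\le1$. So $r^d$ is within constant factors of $d\,\tilde M_p$, and $r\le d^Cp^{1/d}$.

Again by Step 2 of Appendix B, $\log\partial_p\tilde M_p$ is $d^C$-Lipschitz in $(p,\omega)$. Integrating from $\tilde M_0=0$ gives
$$|\delta\log\tilde M_p|\le d^C(\|\delta\omega\|_3+|\delta\log p|).$$
Differentiating (5) and using (12) gives the same bound for $|\delta\log r|$. By (13), (18) and Proposition 4,
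$$|\delta\Phi|\le d^CD_3\,p^{1/d}\big(|\delta\theta|+|\delta\log p|\big)\le d^C\lambda|\delta z|.$$
The two regions join continuously by Proposition 3, and $r\to0$ at the origin. So $\Phi$ is globally $d^C(1+\nu/\beta)\lambda$-Lipschitz.

*General targets.* Fix $\lambda>\Lambda$. Approximate $\phi$ by its Moreau envelopes, mollify them, and add $|y|^2/j$. These functions converge to $\phi$ almost everywhere and share a coercive linear lower bound. Since $\beta>d$, dominated convergence gives regular targets, with the same $\beta$, that converge to $\pi_1$ in total variation.

On every bounded range of $s'$, these targets satisfy (16) for large $j$. By the last sentence of Lemma 9, their generators eventually obey the stated Lipschitz bound on every fixed ball. Their values at zero are bounded, by tightness. By Arzelà–Ascoli, a subsequence converges locally uniformly. The limit satisfies the bound globally and sends $t_{d,\nu}$ to $\pi_1$. ∎

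**Proof of Corollary 6.** For $\nu<\infty$, $\bar H(s)$ is comparable to $(1+s)^{-\nu}$, with constants depending on $d$ and $\nu$. So $\Lambda<\infty$ is exactly the tail condition in item 1. Coercivity gives $f=O(|y|^{-\beta})$, which proves its last assertion.

For $\nu=\infty$, we have $\log\bar H(s)\sim-s^2/2$, which gives item 2.

For item 3, Lemma 8(2) and $\bar H(1)\ge c$ give $\bar H(s)\ge ce^{-C\sqrt\nu s}$. Borell's lemma gives $\mathbb P(|Z_1-\mathbb EZ_1|>bm)\le Ce^{-cb}$, where $m^2=\operatorname{tr}\operatorname{Cov}(Z_1)$. Hence $\Lambda\le C\sqrt\nu\,m$. ∎

### C.4 Proof of Theorem 7

The gauge $N$ of $\mathcal K$ satisfies Assumption 1 with $\Gamma=1$. Define
$$\mathsf F(s\theta)=\frac{s\,\Theta(\theta)}{N(\Theta(\theta))}.$$
By Proposition 1, $\mathsf F^{\pm1}$ are $\varrho^C$-Lipschitz, and $\mathsf F$ sends the uniform law on $\mathbb S$ to the cone measure of $\mathcal K$. In polar coordinates, $\mathsf F$ therefore sends Lebesgue measure to a constant multiple of itself. This proves item 1.

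The radial homeomorphism $\mathcal R(s\theta)=H(s)^{1/d}\theta$ sends $t_{d,\nu}$ to the uniform law on the open unit ball. Its angular derivative is $H^{1/d}/s$, and its radial derivative is $H^{1/d}H'/(d\,H)$. Both are at most $C$, by Lemma 8(1). Taking $\mathcal M=(\mathsf F\circ\mathcal R)^{-1}$ proves item 2. ∎
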